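# Tight rates for block coordinate and function alternation with exact gradients

Claude

*Autonomous unpublished manuscript*

The Block-SMOO method of Tran and Vicente minimizes a weighted sum of objectives by updating one block of variables with the gradient of one objective at a time. They bound its error on smooth convex stochastic problems by $\mathcal O(1/T^{1/2})$ after $T$ outer iterations. We show that this rate cannot be improved even when all gradients are exact, although either alternation on its own is then faster. For each large $T$, we construct a convex example with four variables and two blocks on which no nonnegative step sizes, update orders, or averaging of the outer iterates do better. For smooth objectives with bounded, exact gradients and large $T$, we determine the worst-case error up to absolute constants, for every fixed order of the objectives and for random reshuffling. The order matters only through its mean discrepancy. The same example gives the tight rate $1/T^{2/3}$ for the squared gradient norm in the non-convex case, for bounded step sizes. It also gives the tight rate $1/T^2$ under a Polyak-Łojasiewicz condition on the initial level set, for condition numbers of at least 288.

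## 1 Introduction

In multi-objective optimization, a trade-off between objectives $f_1,\dots,f_q$ is often selected by minimizing a weighted sum. We consider the problem

$$
\min_{x\in\mathbb R^n}\;F_m(x)=\sum_{k=1}^q\frac{m_k}{p}f_k(x),\qquad p=\sum_{k=1}^q m_k,
$$

where $q\ge2$, the $m_k$ are positive integers, and $x=(x_1,\dots,x_s)$ is split into $s$ blocks. The Block-SMOO algorithm [1] visits the blocks in turn and takes $m_k$ partial gradient steps on $f_k$ within each block. The user chooses the order of these steps. We ask how much its guarantees can be improved by removing the gradient noise and choosing the step sizes and orders as well as possible.

### 1.1 Literature review and motivation

Block-SMOO combines the alternating method of Liu and Vicente [2] with the block stochastic gradient method of Xu and Yin [3]. The analysis in [1] gives the rate $\mathcal O(1/T^{1/2})$ in the convex and non-convex cases, and treats all orders alike. As this is also the rate of stochastic gradient descent, one might attribute it to the noise.

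The two special cases of the method support that view. With one convex objective and exact gradients, it is cyclic block coordinate descent, whose error is $\mathcal O(1/T)$ when the initial level set is bounded [4]. With one block, it is an incremental gradient method, whose error on convex objectives is $\mathcal O(1/T^{2/3})$ for a fixed or a reshuffled order [5]. Liu [6] gives the sharpest current bounds for reshuffling.

The closest lower bounds concern one block and a constant step size [6, 7, 8, 9]; see also the survey [10]. In particular, Cha, Lee, and Yun [9] treat arbitrary permutations and weighted averages of iterates. The restriction to constant steps is a real one, since schedules with occasional long steps accelerate gradient descent [11]. We are not aware of an earlier lower bound that separates the combined alternation from its two special cases.

We borrow two ideas from this literature. Asymmetric piecewise quadratics perturbed by opposite linear terms appear in the lower bounds of [8, 9]. Upper bounds in terms of partial sums of centered gradients appear in [5, 12, 13]. Our new ingredients are a coupling between two blocks and a potential function that controls steps of every length.

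### 1.2 Contributions of this paper

Suppose that $s\ge2$, that the objectives are convex and $L$-smooth, and that their gradients are exact and bounded by $G$. Let $R$ bound the initial distance to a minimizer. For large $T$, we prove that the worst-case error of Block-SMOO with the best step sizes is

$$
\Theta\left(\sqrt{\frac{L\,G\,R^3\,D}{p\,T}}\right).
$$

Here $D$ is an explicit mean discrepancy of the order of the objectives. The formula holds for every fixed order and for random reshuffling, with absolute constants. For example, when $q=2$, $m_1=m_2$, and $L=G=R=1$, it gives the following.

| Order of the objectives | $D$ | Worst-case error |
|---|---|---|
| contiguous, $(1,\dots,1,2,\dots,2)$ | $p/8$ | $\Theta(T^{-1/2})$ |
| reshuffled, as in the experiments of [1] | $\sqrt{p/2}$ | $\Theta(p^{-1/4}T^{-1/2})$ |
| alternating, $(1,2,1,2,\dots)$ | $1/4$ | $\Theta(p^{-1/2}T^{-1/2})$ |

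The last line cannot be beaten even if the orders and step sizes change at every iteration and are chosen with full knowledge of the problem. Thus the exponent $1/2$ in the convex theorem of [1] is forced by the interaction of the two alternations.

We also obtain matching bounds in the non-convex case, for bounded step sizes, and under a Polyak-Łojasiewicz (PL) condition on the initial level set, for condition numbers of at least 288. Our convex and non-convex upper bounds allow noise and do not assume bounded iterates.

Section 2 describes the algorithm and the example. Section 3 states the convergence rates, and Section 4 gives some final remarks. The longer proofs are in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 The alternation algorithm and a hard example

### 2.1 The algorithm and the discrepancy of an order

An *order* is a map $\pi:\{0,\dots,p-1\}\to\{1,\dots,q\}$ that takes each value $k$ exactly $m_k$ times.

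> **Algorithm 1 (Block-SMOO [1]).** Start from $x=x^0$. For $t=0,\dots,T-1$:
> 1. Choose a step size $\alpha_t\ge0$ and a permutation of the blocks.
> 2. For each block $i$ in that sequence, choose an order $\pi$. For $j=0,\dots,p-1$, set $x_i\leftarrow x_i-\alpha_t\widehat\nabla_i f_{\pi(j)}(x)$.
> 3. Set $x^{t+1}=x$.

Here $\widehat\nabla_if_k$ is the partial gradient or an estimate of it. Our proofs also cover the Gauss-Jacobi variant, in which the inner loops of all blocks start from $x^t$ and run in parallel.

For an order $\pi$ and a nonempty proper subset $S$ of $\{1,\dots,q\}$, define

$$
d_{j,k}=|\{l<j:\pi(l)=k\}|-\frac{jm_k}{p},\qquad d_{j,S}=\sum_{k\in S}d_{j,k},\qquad D_S(\pi)=\frac1p\sum_{j=0}^{p-1}|d_{j,S}|.
$$

Thus $d_{j,S}$ measures how far the objectives in $S$ are ahead of their share after $j$ steps, and $d_{0,S}=d_{p,S}=0$. The *mean discrepancy* of $\pi$ is $D(\pi)=\max_SD_S(\pi)$. We write $\bar m=p-\max_km_k$.

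**Lemma 2.1.**

(a) *For every $\pi$ and $S$, we have $2/9\le D_S(\pi)\le\bar m$.*

(b) *Some order has $D(\pi)\ge\bar m/10$. If $q=2$, some order has $D(\pi)\le1/4$.*

(c) *There is a set $S$ such that $\mathbb E[1/D_S(\pi)]\le C/\sqrt{\bar m}$ for a uniformly random order $\pi$.*

The proof is in Appendix A.

### 2.2 The example

Fix a set $S$ as above, and let $\lambda=\sum_{k\in S}m_k/p$. Given $L,G,R>0$, choose $\Lambda$ and $r$ such that

$$
\Lambda\ge100,\qquad 0<r\le\min\left\{\frac{LR}{24},\ \frac{G}{32000\,\Lambda p}\right\}.\tag{2.1}
$$

Set $\ell=L/2$, $K=G/8$, and $M=K/32$, so that $r\le M$. For $Q\in\{M,K\}$, let $h_Q$ be the asymmetric Huber function with $h_Q(0)=0$ and derivative

$$
\psi_Q(a)=\min\{\max\{\ell a,-r\},\,Q\}.
$$

The first block is $(w_+,w_-)$ and the second is $(y_+,y_-)$. Writing $u_\nu=w_\nu/4$ for $\nu=\pm1$, we define

$$
\begin{aligned}
H(x)&=\sum_{\nu=\pm1}\big[h_M(u_\nu-y_\nu)+h_K(u_\nu)\big],\\
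f_k(x)&=H(x)-4K\,(\mathbf 1_S(k)-\lambda)\,(w_+-w_-).
\end{aligned}\tag{2.2}
$$

The initial point is given by $u_\nu=y_\nu=-R/6$. If $s>2$, the other blocks start at zero and do not enter the objectives.

The linear terms cancel in the weighted sum. Hence $F_m=H$, with minimizer $x^*=0$ and minimum $F^*=0$. Each $f_k$ is convex, and its gradient is Lipschitz continuous with constant $9\ell/8\le L$. Its partial derivatives satisfy $|\partial_{w_\nu}f_k|\le4K+(K+M)/4$ and $|\partial_{y_\nu}f_k|\le M$, so $\|\nabla f_k\|\le7K\le G$. Finally,

$$
\|x^0-x^*\|=\frac{\sqrt{34}}{6}R\le R,\qquad F_m(x^0)-F^*\le\frac{rR}{3}.\tag{2.3}
$$

All of our lower bounds follow from the next result.

**Theorem 2.2.** *Let $s\ge2$ and let (2.1) hold. Run Algorithm 1 on (2.2) with exact gradients and any step sizes, block permutations, and orders. Assume either that $\Lambda\ge100LR/G$, or that $\alpha_tL\le\Lambda$ for all $t$. Let $\pi_t$ be the order used for the first block at iteration $t$, and suppose that*

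$$
768\,p\,r^2\sum_{t=0}^{T-1}\frac1{D_S(\pi_t)}\le LGR.\tag{2.4}
$$

*Then every $\bar x$ in the convex hull of $x^0,\dots,x^T$ satisfies*

$$
F_m(\bar x)-F^*\ge\frac{rR}{12}\qquad\text{and}\qquad\|\nabla F_m(\bar x)\|^2\ge\frac{r^2}{17}.
$$

The proof is in Appendix B, and we summarize the mechanism here. A force of order $r$ pulls $u_\nu$ toward the minimizer. To get there, $u_\nu$ must push $y_\nu$ ahead of it, through the steep side of $h_M$.

During the inner loop of the first block, the linear terms displace $u_\nu$ by $\nu\alpha_tKd_{j,S}$. Whatever the sign of $d_{j,S}$, one of the two variables $u_\nu$ is driven into the frozen $y_\nu$ and is thrown back. The displacement vanishes at the end of the loop, so $y_\nu$ never receives the corresponding forward push.

For short steps, an outer iteration therefore gains a distance of order $\alpha_tpr$ and loses one of order $\alpha_t^2pLG\,D_S(\pi_t)$. The difference is at most of order $pr^2/(LG\,D_S(\pi_t))$. The proof shows that longer steps make no progress in a suitable potential.

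## 3 Convergence analysis

We make the following assumptions throughout this section.

**Assumption 3.1 (Smoothness and Bounded Gradients).** *Each $f_k$ is $L$-smooth, $\|\nabla f_k\|\le G$, and $F^*=\inf F_m$ is finite. Given everything that precedes it, each estimate $\widehat\nabla_if_k(x)$ is unbiased and has variance at most $\tau_i^2$.*

We write $\tau^2=\sum_i\tau_i^2$, so that exact gradients correspond to $\tau=0$.

**Assumption 3.2 (Ordering Rule).** *The orders follow one of three rules, which determines a number $D$.*

(a) *Every inner loop uses the same order $\pi$, and $D=D(\pi)$.*

(b) *Every inner loop uses a new, independent, uniformly random order, and $D=\sqrt{\bar m}$.*

(c) *The orders are arbitrary. Then $D=\bar m$ in the upper bounds and $D=1$ in the lower bounds.*

By Lemma 2.1(b), a fixed order attains the upper value in (c) up to a constant factor. When $q=2$, the same is true of the lower value.

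All three rates are expressed through

$$
\beta=\frac{L\,(GD+\tau\sqrt{sp})}{pT},
$$

which equals $LGD/(pT)$ for exact gradients.

In the lower bounds, a *hard example* is an instance of (2.2) with $s\ge2$ and $\tau=0$. It may depend on $T$ and on the ordering rule, but not on the step sizes or the block permutations. An *output* is any point in the convex hull of $x^0,\dots,x^T$. Under rule (b), each lower bound holds on one event of probability at least $1/2$, simultaneously for all the remaining choices.

To apply Theorem 2.2, note that each rule admits a set $S$ with $\sum_t1/D_S(\pi_t)\le CT/D$. For rule (a), this follows from the definition of $D(\pi)$. For rule (c), it follows from Lemma 2.1(a). For rule (b), it holds with probability at least $1/2$ by Lemma 2.1(c) and Markov's inequality. Consequently, there is an absolute constant $c_1>0$ such that (2.4) holds whenever

$$
r^2\le c_1\beta R.\tag{3.1}
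$$

### 3.1 The non-convex case

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\Delta>0$.*

(i) *Suppose that $F_m(x^0)-F^*\le\Delta$. For a suitable constant step size,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_m(x^t)\|^2\le C\left[(\beta\Delta)^{2/3}+\frac{\sqrt s\,L\Delta}{T}+\tau\sqrt{\frac{L\Delta}{pT}}\right].
$$

(ii) *Fix any $A>0$. For every sufficiently large $T$, there is a hard example with $F_m(x^0)-F^*\le\Delta$ on which, for all step sizes in $[0,A/L]$, every output satisfies*

$$
\|\nabla F_m(\bar x)\|^2\ge c\,(\beta\Delta)^{2/3}.
$$

The upper bound is proved in Appendix C. We regard an outer iteration as a perturbed gradient step of length $\eta=p\alpha_t$. With $\gamma=8\beta T$ and $\eta\le\eta_{\max}:=1/(16\sqrt sL)$, this gives the descent bound

$$
\mathbb E_t[F_m(x^{t+1})]\le F_m(x^t)-\frac\eta2\|\nabla F_m(x^t)\|^2+3\gamma^2\eta^3+\frac{2L\eta^2\tau^2}{p},\tag{3.2}
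$$

where $\mathbb E_t$ is the expectation conditional on the history up to $x^t$.

For the lower bound, take $\Lambda=\max\{100,A\}$, $r=(3c_1\beta\Delta)^{1/3}$, and $R=3\Delta/r$. Then (3.1) holds with equality, and (2.3) bounds the initial gap by $\Delta$. Since $r\to0$ and $R\to\infty$ as $T\to\infty$, condition (2.1) holds for large $T$. Theorem 2.2 gives (ii).

For $s=1$, part (i) has the form obtained in [12]. With exact gradients, the exponent $1/2$ of [1, Theorem 3.1] thus improves to $2/3$, and no bounded step size schedule improves it further.

### 3.2 The convex case

Our main result shows that there is no such improvement for the optimality gap.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $R>0$.*

(i) *Suppose that $F_m$ is convex and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. For a suitable constant step size, the average $\bar x=\frac1T\sum_{t<T}x^t$ satisfies*

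$$
\mathbb E[F_m(\bar x)-F^*]\le C\left[\sqrt{\beta R^3}+\frac{s^{1/3}LR^2}{T^{2/3}}+\frac{\sqrt s\,LR^2}{T}+\frac{\tau R}{\sqrt{pT}}\right].
$$

(ii) *Suppose that*

$$
T\ge CD\max\left\{p\,\frac{LR}{G}\Big(1+\frac{LR}{G}\Big)^2,\ \frac{G}{pLR}\right\}.
$$

*Then there is a hard example with $\|x^0-x^*\|\le R$ on which, for all nonnegative step sizes, every output satisfies*

$$
F_m(\bar x)-F^*\ge c\sqrt{\beta R^3}=c\,\sqrt{\frac{LGR^3D}{pT}}.
$$

Part (i) is proved in Appendix C through a recursion for $\mathbb E\|x^t-x^*\|^2$. For part (ii), take $\Lambda=100(1+LR/G)$ and $r=\sqrt{c_1\beta R}$. The condition on $T$ implies (2.1), and Theorem 2.2 applies with no upper bound on the step sizes.

The example satisfies the hypotheses of [1, Theorem 3.2]. In particular, with the step size $1/\sqrt T$ used there and large $T$, its iterates remain in a ball whose radius is independent of $T$. We verify this at the end of Appendix C.

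Both alternations are needed to make the example hard. If its blocks are merged, a fixed or reshuffled order gives an error of $\mathcal O(1/T^{2/3})$ [5]. If its objectives are replaced by $F_m$, the error is $\mathcal O(1/T)$ [4]. The latter bound applies because $h_Q(a)\ge r|a|-r^2/(2\ell)$, so the initial level set of $H$ in $\mathbb R^4$ has radius $\mathcal O(R)$.

### 3.3 The Polyak-Łojasiewicz case

In [1], the PL inequality is imposed on all of $\mathbb R^n$, together with bounded gradients. These two conditions force $F_m$ to be constant. Indeed, they imply $F_m-F^*\le G^2/(2\mu)$, and smoothness then gives

$$
2\mu(F_m(x)-F^*)\le\|\nabla F_m(x)\|^2\le2L(\sup F_m-F_m(x)).
$$

Letting $F_m(x)$ approach its supremum shows that $\sup F_m=F^*$. We therefore impose the inequality only on the initial level set.

**Assumption 3.3 (PL Condition on the Level Set).** *For some $\mu\in(0,L]$, we have $\|\nabla F_m(x)\|^2\ge2\mu(F_m(x)-F^*)$ whenever $F_m(x)\le F_m(x^0)$.*

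**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold with $\tau=0$, and let $\Delta>0$.*

(i) *Suppose that Assumption 3.3 holds and $F_m(x^0)-F^*\le\Delta$. For suitable step sizes,*

$$
F_m(x^T)-F^*\le\frac{C\beta^2}{\mu^3}+\Delta\exp\left(-\frac{\mu T}{64\sqrt s\,L}\right).
$$

(ii) *Let $0<\mu\le L/288$. For every sufficiently large $T$, there is a hard example satisfying Assumption 3.3 and $F_m(x^0)-F^*\le\Delta$ on which, for all nonnegative step sizes, every output satisfies*

$$
F_m(\bar x)-F^*\ge\frac{c\beta^2}{\mu^3}.
$$

**Proof.** (i) Let $\Delta_0=F_m(x^0)-F^*$, which we may assume positive. Take $\alpha_t=\eta_t/p$, where

$$
\eta_t=\min\left\{\eta_{\max},\ \frac{\sqrt{\mu\Delta_t/6}}{\gamma}\right\},\qquad\Delta_{t+1}=\Big(1-\frac{\mu\eta_t}{2}\Big)\Delta_t.
$$

If $F_m(x^t)-F^*\le\Delta_t$, then $x^t$ lies in the initial level set, and (3.2) gives

$$
F_m(x^{t+1})-F^*\le(1-\mu\eta_t)\Delta_t+3\gamma^2\eta_t^3\le\Delta_{t+1}.
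$$

By induction, $F_m(x^T)-F^*\le\Delta_T$.

If $\eta_t=\eta_{\max}$ for at least $T/2$ indices, then $\Delta_T\le\Delta\exp(-\mu\eta_{\max}T/4)$. Otherwise, at least $T/2$ indices satisfy

$$
\Delta_{t+1}^{-1/2}\ge\Big(1+\frac{\mu\eta_t}4\Big)\Delta_t^{-1/2}=\Delta_t^{-1/2}+\frac{\mu^{3/2}}{4\sqrt6\,\gamma}.
$$

Since $\Delta_t$ is nonincreasing, this yields $\Delta_T\le384\gamma^2/(\mu^3T^2)=C\beta^2/\mu^3$.

(ii) Take $r=c_1\beta/(12\mu)$, $R=r/(12\mu)$, and $\Lambda=100$. Then (3.1) holds with equality, and $r\le LR/24$ because $\mu\le L/288$. Both $r$ and $R$ tend to zero as $T\to\infty$. For large $T$, we therefore have (2.1), $\Lambda\ge100LR/G$, and $rR/3\le\Delta$. Theorem 2.2 gives a gap of at least $r^2/(144\mu)=c\beta^2/\mu^3$.

It remains to verify Assumption 3.3. We have

$$
\partial_{y_\nu}H=-\psi_M(u_\nu-y_\nu),\qquad4\,\partial_{w_\nu}H+\partial_{y_\nu}H=\psi_K(u_\nu).\tag{3.3}
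$$

The square of each of these four quantities is at most $17\|\nabla H\|^2$. Moreover, $\psi_Q(a)^2\ge\min\{r^2,2\ell h_Q(a)\}$, and one of the four terms of $H$ is at least $H/4$. Whenever $H\le rR/3$, it follows that

$$
17\|\nabla H\|^2\ge\min\{r^2,\ell H/2\}\ge\frac{3r}{R}H=36\mu H.
$$

By (2.3), this covers the initial level set. $\square$

For one block and a global PL condition, [9, Theorem 4.5] obtains the same factor $L^2/\mu^3$ using non-convex components and a constant step size. With two blocks, this factor already arises for convex objectives, under every step size schedule.

## 4 Concluding remarks

Alternating both blocks and objectives limits the worst-case convex rate of Block-SMOO to $1/T^{1/2}$, even with exact gradients. What the user can improve is the leading constant, which for a fixed order is proportional to the square root of its mean discrepancy. For two objectives and large $T$, the balanced order of Lemma 2.1(b) is optimal up to an absolute factor among all sequences of orders.

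Our lower bounds concern Algorithm 1 and its Gauss-Jacobi variant. They do not cover momentum or variance reduction. They also do not cover the inverted loop structure mentioned in [1], where the second block would see the displacements of the first. Finally, we have not shown that the terms involving the noise level $\tau$ are tight.

## Appendix

## A Basic notations and lemmas

We write $z_+=\max\{z,0\}$ for a real expression $z$ in parentheses, and let $k^*$ be an index maximizing $m_k$. For a set $S$ of weight $\lambda$, we abbreviate $d_j=d_{j,S}$. This sequence has $p\lambda$ increments equal to $1-\lambda$ and $p(1-\lambda)$ increments equal to $-\lambda$. Therefore

$$
|d_j|\le p\lambda(1-\lambda)\le p/4.\tag{A.1}
$$

**Proof of Lemma 2.1.** (a) Either $S$ or its complement omits $k^*$, so $p\lambda(1-\lambda)\le\bar m$. The upper bound follows from (A.1).

For the lower bound, note that $|d_j|\ge\operatorname{dist}(j\lambda,\mathbb Z)$. Let $b\ge2$ be the denominator of $\lambda$ in lowest terms. It divides $p$, so $j\lambda \bmod 1$ takes the values $0,1/b,\dots,(b-1)/b$ equally often. The mean of $\operatorname{dist}(j\lambda,\mathbb Z)$ is then $1/4$ for even $b$ and $(b^2-1)/(4b^2)$ for odd $b$. In both cases it lies in $[2/9,1/4]$.

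(b) There is a set $S$ with

$$
v:=p\lambda(1-\lambda)\ge\bar m/5.\tag{A.2}
$$

Indeed, if $m_{k^*}\ge p/3$, take $S=\{k^*\}$. Otherwise, add indices to $S$ until $\lambda\in[1/3,2/3]$. An order that lists all the steps on $S$ first has $D_S(\pi)=v/2\ge\bar m/10$.

If $q=2$, let $\lambda=m_1/p$ and place exactly $\lfloor j\lambda+1/2\rfloor$ of the first $j$ steps on $f_1$, for every $j$. Then $|d_j|=\operatorname{dist}(j\lambda,\mathbb Z)$, whose mean is at most $1/4$.

(c) Take $S$ as in (A.2), and note that $v\ge1/2$. By (a), we may assume $p\ge5$. Let $h=\lfloor p/5\rfloor\ge p/10$, and define

$$
Y_j=1+|d_j|+|d_{j+2h}|,\qquad h\le j<2h.
$$

The indicators $\mathbf 1_S(\pi(l))$ are distributed as independent Bernoulli$(\lambda)$ variables conditioned on having sum $p\lambda$. The conditioning event has probability at least $c/\sqrt v$, by Chebyshev's inequality and the fact that $p\lambda$ is the mode of the sum.

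Prescribing $(d_j,d_{j+2h})$ fixes the sums over three consecutive segments, each of length at least $h$. A binomial point probability is at most $C$ divided by the standard deviation. Hence each value of $(d_j,d_{j+2h})$ has probability at most $Cv^{-3/2}/v^{-1/2}=C/v$.

For $z\ge1$, at most $(2z+1)^2$ values of the pair give $Y_j\le z$. Since $Y_j\ge1$, we get $\mathbb P(Y_j\le z)\le Cz^2/v$ for all $z>0$. Thus

$$
\mathbb E[1/Y_j]=\int_0^\infty\mathbb P(Y_j\le z)\,\frac{dz}{z^2}\le\frac{C}{\sqrt v}.
$$

By (a), $\frac1h\sum_jY_j\le1+10D_S(\pi)\le15D_S(\pi)$. Jensen's inequality gives $1/D_S(\pi)\le\frac{15}h\sum_j1/Y_j$. Taking expectations and using (A.2) finishes the proof. $\square$

For the next two lemmas, fix an outer iteration and write $x=x^t$, $\alpha=\alpha_t$, $\eta=p\alpha$, and $g=\nabla F_m(x)$. Let $d^{\,i}_{j,k}$ be the discrepancies of the order used for block $i$, and put $\|Z\|_t=(\mathbb E_t\|Z\|^2)^{1/2}$.

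**Lemma A.1.** *Under Assumptions 3.1 and 3.2, the vector $J\in\mathbb R^s$ with entries*

$$
J_i=\frac1p\sum_{j=0}^{p-1}\Big\|\sum_{k=1}^qd^{\,i}_{j,k}\nabla_if_k(x)\Big\|
$$

*satisfies $\|J\|_t\le4GD$.*

**Proof.** Write $v_k=\nabla f_k(x)$, and note that $\sum_kd^{\,i}_{j,k}=0$.

For rule (a), we use Grothendieck's inequality, in the way it is used for cut norms in [14]. It states that, for a real matrix $(a_{jk})$ and vectors $e_j,e'_k$ in the unit ball of a Euclidean space,

$$
\sum_{j,k}a_{jk}\langle e_j,e'_k\rangle\le K_G\max_{\epsilon_j,\epsilon'_k=\pm1}\sum_{j,k}a_{jk}\epsilon_j\epsilon'_k,\qquad K_G<2.
$$

For $a_{jk}=d_{j,k}/p$, the maximum equals $2D(\pi)$, because $\sum_kd_{j,k}\epsilon'_k=2d_{j,S}$ with $S=\{k:\epsilon'_k=1\}$. Take $e'_k=v_k/G$, and let $e_j$ be the direction of $\sum_kd_{j,k}v_k$. Together with Minkowski's inequality, this gives

$$
\|J\|\le\frac1p\sum_j\Big\|\sum_kd_{j,k}v_k\Big\|\le4GD(\pi).
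$$

For rule (b), we use the variance identity for sampling without replacement [5, Lemma 1]. The centered sum of $j$ out of $p$ vectors has second moment $j(p-j)/(p-1)$ times their variance, and this factor is at most $p/2$. Applying it in each block, with Jensen's inequality,

$$
\|J\|_t^2\le\frac p2\sum_k\frac{m_k}p\|v_k-g\|^2\le\frac12\sum_km_k\|v_k-v_{k^*}\|^2\le2G^2\bar m.
$$

For rule (c), subtract $v_{k^*}$ from each $v_k$ and use $|d^{\,i}_{j,k}|\le m_k$. Minkowski's inequality gives $\|J\|\le\sum_km_k\|v_k-v_{k^*}\|\le2G\bar m$. $\square$

**Lemma A.2.** *Under Assumptions 3.1 and 3.2, if $\eta\le\eta_{\max}$, then $x^{t+1}=x-\eta g-e-\xi$, where*

$$
\mathbb E_t\xi=0,\qquad\|\xi\|_t^2\le\frac{\eta^2\tau^2}{p},\qquad\|e\|_t\le4\sqrt sL\eta^2\|g\|+\gamma\eta^2.
$$

*Consequently,*

$$
\|x^{t+1}-x\|_t^2\le\frac{27}8\eta^2\|g\|^2+6\gamma^2\eta^4+\frac{3\eta^2\tau^2}p.\tag{A.3}
$$

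**Proof.** Let $z^{i,j}$ be the point at which step $j$ on block $i$ is evaluated, and let $\varepsilon^{i,j}$ be the error of the gradient estimate there. With $\pi$ denoting the order of block $i$, set

$$
\xi_i=\alpha\sum_j\varepsilon^{i,j},\qquad e_i=\alpha\sum_j\big[\nabla_if_{\pi(j)}(z^{i,j})-\nabla_if_{\pi(j)}(x)\big].
$$

The errors $\varepsilon^{i,j}$ are martingale differences, which gives the claims about $\xi$. For the same reason, the vector with entries $X_i=\frac1p\sum_j\|\sum_{l<j}\varepsilon^{i,l}\|$ satisfies $\|X\|_t\le\sqrt p\,\tau$.

The number $E_i=\alpha L\sum_j\|z^{i,j}-x\|$ bounds the norm of $e_i$ and of each of its partial sums. The vector $z^{i,j}-x$ consists of the moves of the completed blocks and the first $j$ steps on block $i$. Hence

$$
\|z^{i,j}-x\|\le\|x^{t+1}-x\|+\eta\|g_i\|+\alpha\Big\|\sum_kd^{\,i}_{j,k}\nabla_if_k(x)\Big\|+\alpha\Big\|\sum_{l<j}\varepsilon^{i,l}\Big\|+E_i.
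$$

Summing over $j$, we obtain

$$
E_i\le\eta L\big[\|x^{t+1}-x\|+\eta\|g_i\|+\alpha J_i+\alpha X_i+E_i\big].
$$

Now take the Euclidean norm over $i$ and the mean square norm. Using Lemma A.1 and $\|x^{t+1}-x\|_t\le\eta\|g\|+\|E\|_t+\alpha\sqrt p\,\tau$, we get

$$
\|E\|_t\le\eta L\Big[2\sqrt s\,\big(\eta\|g\|+\alpha\sqrt p\,\tau+\|E\|_t\big)+4\alpha GD\Big].
$$

The quantity $\|E\|_t$ is finite by Assumption 3.1, and $2\sqrt sL\eta\le1/2$. Rearranging gives the bound on $\|e\|_t$, since $\gamma=8L(GD+\tau\sqrt{sp})/p$.

In particular, $\|e\|_t\le\eta\|g\|/4+\gamma\eta^2$. Inequality (A.3) then follows from $\|x^{t+1}-x\|^2\le3(\eta^2\|g\|^2+\|e\|^2+\|\xi\|^2)$. $\square$

## B Proof of the lower bound

We prove Theorem 2.2. Put $\delta=r/\ell$ and $a_\nu=u_\nu-y_\nu$, and define

$$
N(a)=(-a-\delta)_+,\qquad P(a)=(a-2\delta)_+,
$$

$$
V=\max_{\nu=\pm1}\max\{N(a_\nu),\ \Lambda P(a_\nu)\},\qquad\Phi=u_++u_-+\frac V2.
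$$

Let $\Phi_t$ be the value of $\Phi$ at $x^t$, so that $\Phi_0=-R/3$. Writing $D_t=D_S(\pi_t)$, we will show that

$$
\Phi_{t+1}\le\max\{\Phi_t,\Phi_0\}+\frac{128\,p\,r^2}{LG\,D_t}.\tag{B.1}
$$

Fix an iteration with $\alpha=\alpha_t>0$, the case $\alpha_t=0$ being trivial. Primes denote values at the end of the iteration, and $d_j=d_{j,S}$ refers to $\pi_t$. Let $\rho=\alpha pr$. Since $p\ge2$ and (2.1) holds,

$$
\alpha r\le\rho/2,\qquad\Lambda\rho\le\alpha K/4000\le\alpha M.\tag{B.2}
$$

We distinguish three kinds of step and attach a number $W$ to each.

| Step | Condition | $W$ |
|---|---|---|
| short | $\alpha p\ell\le1$, equivalently $\rho\le\delta$ | $0$ |
| medium | $\alpha p\ell>1$ and $\alpha L\le\Lambda$ | $4\Lambda\rho$ |
| long | $\alpha L>\Lambda$ | $\alpha M$ |

**Step 1: the inner loop of the first block.** Let $u_{\nu,j}$ and $a_{\nu,j}$ be the values after $j$ steps of this loop. From (2.2),

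$$
u_{\nu,j}=u_\nu+\frac{j\alpha r}8-B_{\nu,j}+\nu\alpha Kd_j,\tag{B.3}
$$

where

$$
B_{\nu,j}=\frac\alpha{16}\sum_{l<j}\Big[\big(\psi_M(a_{\nu,l})+r\big)+\big(\psi_K(u_{\nu,l})+r\big)\Big].
$$

Both terms in the brackets are nonnegative. Set $B_\nu=B_{\nu,p}$ and $B=B_++B_-$. Since $d_p=0$, we have $u'_\nu=u_\nu+\rho/8-B_\nu$, and so

$$
\Phi'-\Phi=\frac\rho4-B+\frac{V'-V}2.\tag{B.4}
$$

**Step 2: the inner loop of the second block.** This loop maps a value $b$ of $a_\nu$ to $\Psi(b)=b_p$, where $b_0=b$ and $b_{j+1}=b_j-\alpha\psi_M(b_j)$.

If $b_j\ge\delta$, then $b_{j+1}\le b_j-\alpha r$. Otherwise, $b_{j+1}\le\delta+\alpha r$. By induction,

$$
b_j\le\max\{b-j\alpha r,\ \delta+\alpha r\}.\tag{B.5}
$$

Define $Z(b)=0$ for a short step, and $Z(b)=\alpha\psi_M(\max\{b,\delta+\alpha r\})$ otherwise.

If $b_j\le-\delta$, then $N(b_{j+1})=(N(b_j)-\alpha r)_+$. If $b_j>-\delta$, then $N(b_{j+1})\le Z(b)$. For a short step, this holds because $\alpha\ell\le1$ implies $b_{j+1}\ge\min\{b_j,0\}$. For the other steps, it follows from (B.5) and the monotonicity of $\psi_M$. Therefore

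$$
N(\Psi(b))\le\max\{N(b)-\rho,\ Z(b)\}.\tag{B.6}
$$

**Step 3: the change in $V$.** We claim that

$$
V'\le\max\{V-\rho,W\}+B\qquad\text{and}\qquad N(\Psi(a_\nu))\le\max\{V-\rho,W\}.\tag{B.7}
$$

If the first block is updated first, then $a'_\nu=\Psi(a_\nu+\rho/8-B_\nu)$. If it is updated second, or in parallel, then $a'_\nu=\Psi(a_\nu)+\rho/8-B_\nu$. In either case, (B.5) and (B.2) give

$$
a'_\nu-2\delta\le\max\{a_\nu-2\delta-7\rho/8,\ \rho-\delta\}.
$$

We have $\Lambda(\rho-\delta)_+\le W$ for all three kinds of step. Hence $\Lambda P(a'_\nu)\le\max\{V-\rho,W\}$.

Next, we check that $Z(b)\le\max\{V-\rho,W\}$ whenever $b\le a_\nu+\rho/8$. This is immediate for short and long steps. For a medium step, $\delta<\rho$ gives $\max\{b,\delta+\alpha r\}\le P(a_\nu)+3\rho$. Since $\alpha\ell\le\Lambda/2$,

$$
Z(b)\le\frac{V+3\Lambda\rho}2=\frac{(V-\rho)+(3\Lambda+1)\rho}{2}\le\max\{V-\rho,\ 4\Lambda\rho\}.
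$$

The second inequality in (B.7) now follows from (B.6). Also, $N(z+\rho/8-B_\nu)\le N(z)+B$ for every $z$. Combining this with (B.6) gives $N(a'_\nu)\le\max\{V-\rho,W\}+B$ for both expressions of $a'_\nu$. This proves (B.7).

If $V\ge W+\rho$, then (B.4) and (B.7) yield $\Phi'-\Phi\le-\rho/4-B/2\le0$, and (B.1) holds. From now on, assume that $V<W+\rho$. Then

$$
V'\le W+B,\qquad\Phi'-\Phi\le\frac\rho4+\frac W2-\frac B2.\tag{B.8}
$$

**Step 4: a lower bound on $B$.** The loop of the first block starts from $a_{\nu,0}=a_\nu$ or from $a_{\nu,0}=\Psi(a_\nu)$. By (B.7) and $V<W+\rho$, both values are at least $-\delta-W-\rho$.

For each $j$, choose $\nu$ with $\nu d_j=|d_j|$. Since $y_\nu$ is frozen during this loop, (B.3) gives

$$
a_{\nu,j}+\delta\ge z_j:=\alpha K|d_j|-W-\rho-B.
$$

By (A.1), $z_j\le\alpha Kp/4=8\alpha pM$. With $\theta=\min\{1,\alpha p\ell\}$, it follows that

$$
\psi_M(a_{\nu,j})+r\ge\min\{\ell\,(z_j)_+,\ M\}\ge\frac{\theta z_j}{8\alpha p}.
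$$

Summing these contributions to $B$ over $j=0,\dots,p-1$ gives

$$
128B\ge\theta(\alpha KD_t-W-\rho-B).
$$

As $\theta\le1$, we obtain $129B\ge\theta\alpha KD_t-W-\rho$. Substituting into (B.8),

$$
\Phi'-\Phi\le\frac{\rho+2W}3-\frac{\theta\alpha KD_t}{258}.\tag{B.9}
$$

**Step 5: the three kinds of step.** For a short step, $W=0$ and $\theta=\alpha p\ell$. Maximizing the right-hand side of (B.9) over $\alpha$ gives

$$
\Phi'-\Phi\le\frac{\alpha pr}3-\frac{\alpha^2p\ell KD_t}{258}\le\frac{8pr^2}{\ell KD_t}=\frac{128\,pr^2}{LG\,D_t}.
$$

For a medium step, $\theta=1$. Using $D_t\ge2/9$ and (B.2),

$$
\Phi'-\Phi\le3\Lambda\rho-\frac{\alpha K}{1161}\le0.
$$

For a long step with $B\ge2\alpha M$, inequalities (B.8) and (B.2) give $\Phi'\le\Phi$.

It remains to treat a long step with $B<2\alpha M=\alpha K/16$. By the definition of $B$, no step of the first block can have $\psi_K(u_{\nu,j})=K$. Hence

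$$
u_{\nu,j}<\frac K\ell<\frac{2\alpha K}{\Lambda}\le\frac{\alpha K}{50}\qquad\text{for }\nu=\pm1\text{ and }0\le j<p.
$$

Choose $j$ with $|d_j|\ge2/9$, and $\nu$ with $\nu d_j=|d_j|$. Apply (B.3) between steps $j$ and $p$ for this sign, and between steps $0$ and $p$ for the other sign. This gives

$$
u'_\nu\le\frac{\alpha K}{50}+\frac\rho8-\frac{2\alpha K}9,\qquad u'_{-\nu}\le\frac{\alpha K}{50}+\frac\rho8.
$$

Since $V'\le3\alpha M$ by (B.8), we conclude from (B.2) that

$$
\Phi'\le\alpha K\Big(\frac1{25}-\frac29+\frac3{64}\Big)+\frac\rho4\le-\frac{\alpha K}8<-\frac{\Lambda G}{64L}.
$$

Under the hypotheses of the theorem, a long step can occur only if $\Lambda\ge100LR/G$. Thus $\Phi'<-R<\Phi_0$. This completes the proof of (B.1).

**Step 6: conclusion.** By (B.1), induction, and (2.4), we have $\Phi_t\le-R/3+R/6$ for all $t\le T$. As $V\ge0$, every outer iterate satisfies

$$
u_++u_-\le-R/6,
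$$

and so does every point $\bar x$ in their convex hull.

By (2.1), $\delta\le R/12$. The tangent to $h_K$ at $-\delta$ gives $h_K(u)\ge-ru-r\delta/2$. Since $h_M\ge0$,

$$
F_m(\bar x)-F^*\ge\frac{rR}6-r\delta\ge\frac{rR}{12}.
$$

Finally, some sign $\nu$ has $u_\nu\le-R/12\le-\delta$ at $\bar x$, so that $\psi_K(u_\nu)=-r$. Identity (3.3) and the Cauchy-Schwarz inequality give $\|\nabla F_m(\bar x)\|^2\ge r^2/17$. $\square$

## C Proof of the upper bounds

In the step sizes below, any term with $\tau$ in the denominator is omitted when $\tau=0$.

**Proof of (3.2) and Theorem 3.1(i).** By smoothness and Lemma A.2,

$$
\mathbb E_tF_m(x^{t+1})\le F_m(x^t)-\eta\|g\|^2+\|g\|\,\|e\|_t+\frac L2\|x^{t+1}-x^t\|_t^2.
$$

From $\|e\|_t\le\eta\|g\|/4+\gamma\eta^2$ and Young's inequality,

$$
\|g\|\,\|e\|_t\le\frac38\eta\|g\|^2+2\gamma^2\eta^3.
$$

From (A.3) and $L\eta\le1/16$,

$$
\frac L2\|x^{t+1}-x^t\|_t^2\le\frac18\eta\|g\|^2+\gamma^2\eta^3+\frac{2L\eta^2\tau^2}p.
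$$

These three inequalities prove (3.2). Summing (3.2) over $t$ with a constant step size gives

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F_m(x^t)\|^2\le\frac{2\Delta}{\eta T}+6\gamma^2\eta^2+\frac{4L\eta\tau^2}p.
$$

Choose

$$
\eta=\min\left\{\eta_{\max},\ \Big(\frac{\Delta}{\gamma^2T}\Big)^{1/3},\ \sqrt{\frac{p\Delta}{L\tau^2T}}\right\}.
$$

The right-hand side is then at most $12\Delta/(\eta T)$. Substituting $\gamma=8\beta T$ gives the stated bound. $\square$

**Proof of Theorem 3.2(i).** Let $\eta$ be any constant satisfying

$$
0<\eta\le\min\left\{\eta_{\max},\ \frac1{8L(sT)^{1/3}},\ \sqrt{\frac R{4\gamma T}},\ \frac R\tau\sqrt{\frac p{3T}}\right\}.\tag{C.1}
$$

Write $R_t^2=\mathbb E\|x^t-x^*\|^2$ and $\epsilon_t=\mathbb E[F_m(x^t)-F^*]$. Smoothness gives $\mathbb E\|\nabla F_m(x^t)\|^2\le2L\epsilon_t$.

Expand $\|x^{t+1}-x^*\|^2$, and apply convexity, Lemma A.2, and the Cauchy-Schwarz inequality. This gives

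$$
R_{t+1}^2\le R_t^2-2\eta\epsilon_t+2R_t\Big(4\sqrt sL\eta^2\sqrt{2L\epsilon_t}+\gamma\eta^2\Big)+\frac{27}4L\eta^2\epsilon_t+6\gamma^2\eta^4+\frac{3\eta^2\tau^2}p.
$$

Suppose that $R_t\le2R$. We have $\frac{27}4L\eta\le\frac12$, and Young's inequality gives

$$
16R\sqrt sL\eta^2\sqrt{2L\epsilon_t}\le\frac{\eta\epsilon_t}2+256\,sL^3\eta^3R^2.
$$

Using (C.1), we obtain

$$
\begin{aligned}
R_{t+1}^2&\le R_t^2-\eta\epsilon_t+256\,sL^3\eta^3R^2+4R\gamma\eta^2+6\gamma^2\eta^4+\frac{3\eta^2\tau^2}p\\
&\le R_t^2-\eta\epsilon_t+\frac{3R^2}T.
\end{aligned}
$$

By induction, $R_t\le2R$ for all $t\le T$, and $\eta\sum_{t<T}\epsilon_t\le4R^2$. Convexity then gives $\mathbb E[F_m(\bar x)-F^*]\le4R^2/(\eta T)$. Taking the largest $\eta$ allowed by (C.1) proves the stated bound. $\square$

This argument also justifies the remark on bounded iterates in Section 3.2. Take $\tau=0$, fix any sequence of orders, and use rule (c), for which $\gamma=8LG\bar m/p$. Replace $R$ by $R'=\max\{R,4\gamma p^2\}$, which does not depend on $T$. For large $T$, the choice $\eta=p/\sqrt T$ satisfies (C.1), so all outer iterates lie within distance $2R'$ of $x^*$.
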